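# Generation and Verification under Noise: An Exact Weak-Signal Frontier for Comparison Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that generates $g$ candidates and makes $v$ exact comparisons can serve $2^{\min(g,v+1)}-1$ targets (Song, 2026). We show how far this guarantee extends when each strict comparison is reversed independently with probability $p<\frac12$. Let $D=(1-2p)\log\frac{1-p}{p}$. With $\gamma>1$ generations per bit of the target, vanishing error requires at least $\Lambda(\gamma)/D$ comparisons per bit, where
$$\Lambda(\gamma)=4\log2+\gamma\log\frac{\gamma}{\gamma-1}-(\gamma+1)\log\frac{\gamma+1}{\gamma}.$$
The bound holds at every noise level. It is asymptotically exact for every fixed $\gamma>1$ as $p\to\frac12$, and for every fixed $p$ as $\gamma\downarrow1$. At fixed $p$ we also determine the least generation rate that permits verification at the Shannon limit. For every rational $p$, almost every comparison must use a new candidate. For a dense set of algebraic $p$, a positive fraction can reuse old ones.

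## 1 Introduction

A solver proposes candidates and submits them to a verifier. Song (2026) gives these actions separate budgets and computes the number of targets that can be served. With exact comparisons the answer depends only on $\min(g,v+1)$, so a surplus of one resource cannot replace the other. That formula underlies Song's end-to-end theorem, and its extension to noisy verifiers is left open.

Under noise it pays to verify a candidate more than once. We ask how many additional comparisons make up for a missing candidate.

**Reuse.** The most informative comparison is at the posterior median. The median moves after every answer, so following it consumes candidates. An old candidate is free but less informative. Its value also changes when other candidates are tested, which rules out analysing one candidate at a time. We construct a potential on the whole partition formed by the candidates and use it to account for this interaction.

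**Contributions.**

1. **A lower bound (Section 3).** Theorem 4(a) bounds every adaptive, randomized controller at finite budgets and every $p\in(0,\frac12)$.
2. **Matching controllers (Section 3).** Theorem 4(b) attains the whole curve $\Lambda$ as $p\to\frac12$. Theorem 4(c) attains its leading term as $\gamma\downarrow1$ at fixed $p$.
3. **The Shannon limit (Section 4).** Theorem 8 identifies the necessary fraction of new candidates as the escape probability of an explicit martingale.

**Inherited and new.** The budget contract is Song's. With unlimited generation, the optimal number of comparisons is given by Shannon capacity (Horstein, 1963; Burnashev and Zigangirov, 1974; Shayevitz and Feder, 2011). The special noise levels at which medians repeat regularly go back to Schalkwijk (1971). The curve $\Lambda$, the potential that proves it, and the necessary generation rate at capacity are, to our knowledge, new. Appendix A credits the ingredients, and Appendices B–D contain the proofs.

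## 2 Operational foundations

Logarithms are natural unless marked, $h$ is binary entropy, and $\bar a=1-a$. Fix a public $p\in(0,\frac12)$ and put
$$q=1-p,\qquad \beta=q-p,\qquad \lambda=\log(q/p),\qquad D=\beta\lambda,\qquad C=\log2-h(p).$$

**Contract.** The target is one of $N$ known integers $t_1<\dots<t_N$. Write $n=\log_2N$. On each path, a possibly randomized controller generates at most $g\ge1$ integers and makes at most $v$ comparisons. Only generated integers may be compared or delivered, and comparisons may be repeated. The verifier reports equality correctly. It reverses a strict inequality with probability $p$, independently at each call.

**Definition 1 (Frontier).** A pair $(\gamma,\omega)$ is *achievable* if, as $N\to\infty$, there are controllers with $g\le(\gamma+o(1))n$, $v\le(\omega+o(1))n$ and worst-case error tending to zero. Let $v_p^*(\gamma)$ be the infimum of such $\omega$.

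All our bounds hold for every choice of the target sets.

**Continuous searches.** Let $U$ be uniform on $[0,1]$. A *search* places *cuts* in $(0,1)$ and *queries* them. A query of the cut $z$ returns $\mathbf 1\{U\le z\}$, flipped with probability $p$. The cuts divide $[0,1]$ into *cells*, and the posterior density is positive and constant on each cell. Cells other than the first and last are *inner*.

The *quantile* of a cut $z$ is the posterior probability that $U\le z$. A query at quantile $F$ has conditional mutual information
$$J(F)=h(p+\beta F)-h(p)\le C,$$
with equality only at $F=\frac12$. The information in the whole record is $I=\mathbb E\sum_{\text{queries}}J(F)$.

Let $H$ be the posterior entropy of the cell containing $U$. A query lowers $H$ by $J(F)$ in conditional expectation. A new cut raises it by $x\log2$, where the *gain* $x$ is at most the posterior mass of the divided cell. Hence
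$$(\log2)\,\mathbb E\sum_{\text{new cuts}}x=I+\mathbb EH_{\rm end}-H_{\rm start}.\tag{1}$$

**Lemma 2 (Controllers give searches).** Let $N\ge4$, and let a controller have error at most $\delta<1$ on a uniform target. Suppose that
$$\ell:=(1-\delta)\log_2(N/g)-4>0.$$
Then some search starts with cuts at $\frac1{2n}$ and $1-\frac1{2n}$, adds at most $g$ cuts between them, makes at most $v$ queries, and has $I\ge(\ell+2)\log2$.

**Lemma 3 (Searches give controllers).** Suppose that for every large $T$ a deterministic search makes $T$ queries and places $O(T)$ cuts on each path. Let $I_T$ be its information in bits and $K_T$ its expected number of cuts. If $K_T\le(\gamma+o(1))I_T$ and $T\le(\omega+o(1))I_T$, then $(\gamma,\omega)$ is achievable.

## 3 The joint frontier

For $0\le x<1$ put
$$\Xi(x)=-\log(1-x)-(1+x)\log(1+x),$$
so that $\Lambda(\gamma)=4\log2+\gamma\,\Xi(1/\gamma)$. We have $\Xi(0)=\Xi'(0)=0$ and $\Xi''(x)=(1-x)^{-2}-(1+x)^{-1}\ge0$. Thus $\Xi$ is convex and increasing, and $\Lambda$ is decreasing.

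**Theorem 4 (Generation–verification frontier).**

**(a)** *Converse.* For every $p\in(0,\frac12)$, a controller as in Lemma 2 satisfies $g>\ell$ and
$$Dv\ \ge\ \ell\,\Lambda(g/\ell)-2\log(2n).\tag{2}$$
Consequently $v_p^*(\gamma)\ge\Lambda(\gamma)/D$ for $\gamma>1$, and $v_p^*(\gamma)=\infty$ for $\gamma\le1$.

**(b)** *Weak signals.* For every fixed $\gamma>1$, as $p\uparrow\frac12$,
$$D\,v_p^*(\gamma)=\Lambda(\gamma)+O_\gamma(1-2p).$$

**(c)** *Scarce generation.* For every fixed $p$, $\ D\,v_p^*(\gamma)/\Lambda(\gamma)\to1$ as $\gamma\downarrow1$.

**Interpretation.** As $p\uparrow\frac12$ we have $D/C\to4$, so in this limit the term $4\log2$ is the Shannon cost. The rest is the cost of limited generation. It adds about $24.9\%$ at $\gamma=1.25$, $6.1\%$ at $\gamma=2$ and $1.3\%$ at $\gamma=4$. At the two ends,
$$\Lambda(\gamma)=\log\frac4{\gamma-1}+o(1)\quad(\gamma\downarrow1),\qquad \Lambda(\gamma)=4\log2+\frac1{2\gamma^2}+O(\gamma^{-3})\quad(\gamma\to\infty).$$
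For comparison, testing each median sequentially and then abandoning it adds about $17.6\%$ at $\gamma=2$, by formula (10) below.

**The potential.** For $0<F<1$ and $0<a\le b$ define
$$\psi(F)=(2F-1)\log(F/\bar F),\qquad \phi(F)=\psi(F)+4h(F)-4\log2,$$
$$A(a,b)=(a+b)\log(b/a)-2(b-a).$$
For cuts with quantiles $F_1<\dots<F_k$, let
$$\Psi_j=\phi(F_j)+\sum_{i<j}A(F_i,F_{i+1})+\sum_{j\le i<k}A(\bar F_{i+1},\bar F_i),\qquad \Psi=\min_j\Psi_j.$$

**Lemma 5 (Queries).** The potential $\Psi$ is nonnegative. A query at any quantile $F_j$ raises it by at most $D-4J(F_j)$ in conditional expectation.

**Lemma 6 (Cuts).** A cut of gain $x$ in an inner cell lowers $\Psi$ by at least $\Xi(x)$. Equality holds when the cell with quantiles $[\frac{1-x}2,\frac{1+x}2]$ is halved.

*Proof outline of Theorem 4 (Appendix C).* Sum the two lemmas along a run, then use (1) and the convexity of $\Xi$. This gives (a). For (b), always query the cut nearest the median, and halve a cell when it is centered and has mass about $1/\gamma$. Both lemmas are then nearly equalities. For (c), sequential tests at successive medians suffice.

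**Corollary 7 (End-to-end limit).** Give the end-to-end model of Song (2026, Section 6) our noisy verifier, and let $u\ge4$ be its number of residual offsets. Every scheme with success at least $1-\delta>0$ satisfies (2) with $N=u$ whenever $\ell>0$, regardless of its training data and frozen capacity.

*Proof.* Reveal the world, the task, the corpus and both readable prefixes. The target is then uniform on a known translate of a fixed set of $u$ integers. Subtract the translation and treat the revealed variables as controller randomness. ∎

## 4 Generation at the Shannon limit

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and define
$$z_0=0,\qquad z_{t+1}=z_t+\beta\,\xi_{t+1}(1-|z_t|),\qquad \rho(p)=\mathbb P(z_t=0\text{ for some }t\ge1).$$
When every query is at the median, this is the evolution of $2F-1$ for a cut that starts there.

**Theorem 8 (Least generation at capacity).** Let $p\in(0,\frac12)$.

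**(a)** We have $v_p^*(\gamma)\ge(\log2)/C$, with equality if and only if
$$\gamma\ \ge\ (1-\rho(p))\,\frac{\log2}{C}.$$

**(b)** We have $\rho(p)=0$ unless $1-2p$ is an algebraic integer. In particular, $\rho(p)=0$ for every rational $p$.

**(c)** We have $\rho(p)>0$ on the dense set where $\log(2p)/\log(2q)$ is rational. Always $\rho(p)\le2p$, with equality if $2p(2q)^j=1$ for an integer $j\ge2$.

*Proof outline (Appendix D).* A search near capacity makes almost all its queries near the median. Count each cut at its last such query, and compare its later quantiles with $(z_t)$.

**Interpretation.** At capacity, the least possible ratio $g/v$ is $1-\rho(p)$. For $p=(3-\sqrt5)/4=0.19098\ldots$, which is the case $j=2$, it equals $(\sqrt5-1)/2=0.618\ldots$. For $p=0.191$ it equals $1$.

## 5 Unification

| Verifier and regime | Generations per bit | Least comparisons per bit |
|---|---|---|
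| Exact (Song) | $\gamma\ge1$ | $1$ |
| Noisy, any $p$ | $\gamma\le1$ | $\infty$ |
| Fixed $p$ | $\gamma\downarrow1$ | $\sim D^{-1}\log\frac1{\gamma-1}$ |
| $p\uparrow\frac12$ | fixed $\gamma>1$ | $\sim\Lambda(\gamma)/D$ |
| Fixed $p$ | $\gamma\ge(1-\rho(p))(\log2)/C$ | $(\log2)/C$ |

**Scope.** The noise level is known, and repeated calls have independent errors. In Theorem 4(b,c), the limit $N\to\infty$ is taken first. At fixed $p$ and intermediate $\gamma$ we prove bounds, not an exact formula. Computation is not charged.

**Open problems.** The full curve at fixed $p$; verifiers whose errors persist across repetitions.

## Appendix A. Theorem-level attribution and related work

| Result | Inherited ingredient | Status here |
|---|---|---|
| Lemmas 2, 3 | Fano's inequality for lists; random shifts (Ben-Or and Hassidim, 2008) | Standard reductions, adapted to two budgets |
| Lemma 5 | Drift of entropy and log-odds (Wald, 1947; Burnashev, 1976; Naghshvar et al., 2015) | New potential |
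| Lemma 6 | Symmetrization; the bathtub principle | New inequality |
| Theorem 4(a,b) | Bayesian bisection (Horstein, 1963) | New frontier |
| Theorem 4(c) | Sequential tests at medians (Frazier et al., 2016) | Known type of controller; optimality follows from (a) |
| Theorem 8 | Median rule; the levels $2p(2q)^j=1$ (Schalkwijk, 1971); last-visit counting (Dvoretzky and Erdős, 1951) | New threshold and converse |

**Noisy search.** The sharp analyses of Dereniowski et al. (2021) and Gretta and Price (2024) optimize the total number of comparisons. Reuse appears in earlier algorithms: Feige et al. (1994) backtrack in a search tree, and Dereniowski et al. repeat a query within an epoch. We know of no earlier sharp tradeoff between distinct and total comparisons.

**Generation costs.** Dughmi et al. (2026) study generation together with costly verification for sampled and ranked candidates. Here candidates are chosen freely and the feedback is an ordered comparison.

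## Appendix B. Proofs for the foundations

**Proof of Lemma 2.** Divide $[\frac1{2n},1-\frac1{2n}]$ into $N$ equal slots, assigned to the targets in order. Run the controller as follows. When it generates $y$, place a cut at the right end of the last slot whose target is at most $y$, unless that cut already exists. If there is no such slot, use the cut $\frac1{2n}$. Answer comparisons with $y$ by querying this cut and reporting a strict inequality.

Suppose $U$ lies in the slot of $t_j$. Until $t_j$ is first generated, this run has the law of a true run with target $t_j$. A successful true run generates $t_j$. Thus, with probability at least $(1-\frac1n)(1-\delta)$, the point $U$ lies in the slot of a generated target.

If $U$ were independent of the record, that event would have probability at most $g/N<1$. Data processing for relative entropy gives
$$I\ge(1-\tfrac1n)(1-\delta)\log(N/g)-\log2\ge(\ell+2)\log2.\qquad∎$$

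**Proof of Lemma 3.** Let $T=\lceil\sqrt n\rceil$. In one *round*, run the given search on the current interval, locate the cell containing $U$, and make that cell the new interval.

Location uses binary search among the existing cuts, with a majority of $O_p(\log n)$ queries at each step. It needs no new cuts, uses $O_p(\log^2n)$ queries, and fails with probability at most $n^{-2}$. We run
$$R=\lceil(n+n^{0.9})/I_T\rceil=O(\sqrt n)$$
rounds. By coupling, we may analyse exact location at a cost $o(1)$ in probability.

Given the record and the located cell, $U$ is uniform on that cell. The rescaled rounds are therefore independent and identically distributed. Let $2^{-X}$ be the relative length of the located cell. Then $\mathbb EX$ is the information, in bits, in the record and the cell together, so $\mathbb EX\ge I_T$.

Over all $2^T$ records there are $O(T2^T)$ cells. Hence $\mathbb P(X>y)\le O(T)2^{T-y}$ and $\mathbb EX^2=O(T^2)$. Both the sum of the $X$'s and the total number of cuts have variance $O(RT^2)=O(n^{3/2})$. By Chebyshev's inequality, with probability $1-o(1)$ the final interval has length at most $2^{-n-n^{0.8}}$ and at most $(\gamma+o(1))n$ cuts are used. The number of queries is at most $(\omega+o(1))n$.

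For the discrete target $t_j$, draw $\zeta$ uniformly from $[0,nN]$ and apply this procedure to
$$U=\frac{j+\zeta}{(n+1)N}.$$
For every $j$, its law is within total variation $1/(n+1)$ of uniform. Since $\zeta$ is known, each cut asks whether $j\le i$ for a known integer $i$. If $1\le i\le N$, implement the query by a comparison with $t_i$, delivering at once on equality. Otherwise simulate it.

The final interval determines $j$, and delivering $t_j$ takes at most one more generation. Abort any run that would exceed the budgets. This adds $o(1)$ to the error. ∎

## Appendix C. Proofs for the joint frontier

### C.1 Properties of the potential

Direct calculation gives
$$\phi(F)=-(1+2F)\log(2F)-(1+2\bar F)\log(2\bar F),\qquad \phi''(F)=\frac{(1-2F)^2}{(F\bar F)^2}.$$
Since $\phi(\frac12)=\phi'(\frac12)=0$ and $h\le\log2$, we have $0\le\phi\le\psi\le|\log(F/\bar F)|$. The function $A$ is homogeneous of degree one, and for $a<b$,
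$$A(a,b)=2(b-a)\Bigl(\frac{\operatorname{artanh}\mu}{\mu}-1\Bigr)\ge0,\qquad\mu=\frac{b-a}{a+b}.\tag{3}$$
Thus $\Psi\ge0$.

For a cell with quantiles $[a,b]$, call $m=b-a$ its *mass* and $\sigma=a+b-1$ its *offset*. Inner cells have $|\sigma|<1-m$. Define
$$G(a,b)=\phi(a)-\phi(b)+A(\bar b,\bar a)-A(a,b).$$
Then $\Psi_i-\Psi_{i+1}=G(F_i,F_{i+1})$ and $G(\bar b,\bar a)=-G(a,b)$. Collecting logarithms gives
$$G=(1+m)\log\frac b{\bar a}-(1-m)\log\frac a{\bar b}
=2\sum_{r\ge1}\frac{\sigma^{2r+1}}{2r+1}\Bigl[(1+m)^{-2r}-(1-m)^{-2r}\Bigr].\tag{4}$$
So $G$ has the sign opposite to $\sigma$ and vanishes to third order at $\sigma=0$. In particular, $G_-=\min(G,0)$ is twice continuously differentiable.

Offsets increase from left to right and change sign at a cut whose quantile is nearest $\frac12$. That cut therefore minimizes $\Psi_j$. Telescoping shows that, for **every** $j$,
$$\Psi=\Psi_j+\sum_{i<j}G_-(F_i,F_{i+1})+\sum_{j\le i<k}G_-(\bar F_{i+1},\bar F_i).\tag{5}$$

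### C.2 Queries

**Proof of Lemma 5.** Primes denote values after a query of cut $j$. By Bayes' rule,
$$F_i'=SF_i\quad(i\le j),\qquad \bar F_i'=\tilde S\bar F_i\quad(i\ge j),$$
where $S,\tilde S\in[p/q,q/p]$ both have conditional mean one. By homogeneity, each $A$-term of $\Psi_j$ keeps its expectation.

Let $Z=1$ if $U$ is left of the cut and $Z=-1$ otherwise. Then $\psi(F_j)$ is the posterior mean of $Z\log(F_j/\bar F_j)$. The answer changes the latter quantity by $\lambda$ with probability $q$ and by $-\lambda$ with probability $p$. Therefore
$$\mathbb E\psi(F_j')=\psi(F_j)+D,\qquad \mathbb Eh(F_j')=h(F_j)-J(F_j),\tag{6}$$
and so
$$\mathbb E\Psi_j'=\Psi_j+D-4J(F_j).\tag{7}$$

By (5) and Jensen's inequality, it remains to show that $s\mapsto G_-(sa,sb)$ is concave. The Hessian form of $A$ at $(a,b)$ in the direction $(\dot a,\dot b)$ is $(b-a)(\dot a/a-\dot b/b)^2$. Hence
$$\begin{aligned}
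\frac{d^2}{ds^2}G(sa,sb)\Big|_{s=1}
&=\Bigl(2-\frac1{\bar a}\Bigr)^2-\Bigl(2-\frac1{\bar b}\Bigr)^2+m\Bigl(\frac1{\bar b}-\frac1{\bar a}\Bigr)^2\\
&=\frac{m\,(4\bar a\bar b-\bar a-\bar b+m^2)}{(\bar a\bar b)^2}
=-\frac{m\,\sigma(1-\sigma)}{(\bar a\bar b)^2}.
\end{aligned}$$
This is nonpositive wherever $\sigma\ge0$, while $G_-=0$ wherever $\sigma\le0$. Since $G_-$ is $C^2$, it is concave along each ray. ∎

### C.3 Cuts

**Proof of Lemma 6.** Put $B=A+G_-$. Taking $j=k$ in (5) gives
$$\Psi=\phi(F_k)+\sum_{i<k}B(F_i,F_{i+1}).$$
We have $B(c,c)=0$. Also, $-\partial_a\partial_bB$ equals $1/a-1/b$ when $\sigma\le0$, and $1/\bar b-1/\bar a$ when $\sigma\ge0$. In both cases it equals
$$\kappa(m,\sigma)=\frac{4m}{(1-|\sigma|)^2-m^2}.$$
For a cut at quantile $c\in(a,b)$, the decrease $\Delta$ of $\Psi$ and the gain $x$ therefore satisfy
$$\Delta=\int_a^c\!\!\int_c^b\kappa(t-s,\,s+t-1)\,dt\,ds,\qquad x\log2=\int_a^c\!\!\int_c^b\frac{dt\,ds}{t-s}.\tag{8}$$
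The second integral evaluates to $m\log m-m_1\log m_1-m_2\log m_2$, where $m_1\le m_2$ are the masses of the two parts.

*Centering.* Use the coordinates $r=t-s$ and $y=s+t-1$, with Jacobian $\frac12$. At fixed $r$, the variable $y$ ranges over an interval of length $2\min(r,m_1,m-r)$. The function $\kappa$ is even in $y$ and increasing in $|y|$, so centering that interval can only lower the first integral. With
$$\mathcal T=\{(r,y):0\le y\le\min(r,m_1,m-r)\},\qquad d\nu=\frac{dr\,dy}{r},$$
we obtain
$$\Delta\ge\int_{\mathcal T}r\kappa\,d\nu,\qquad\nu(\mathcal T)=x\log2.$$

For the halving of $[\frac{1-x}2,\frac{1+x}2]$ the intervals are already centered, and the region is
$$\mathcal T_0=\{(r,y):0\le y\le\min(r,x-r)\}.$$
Thus $\nu(\mathcal T_0)=x\log2$, and evaluating the decrease directly gives
$$\int_{\mathcal T_0}r\kappa\,d\nu=\phi\bigl(\tfrac{1+x}2\bigr)+A\bigl(\tfrac{1-x}2,\tfrac{1+x}2\bigr)-2A\bigl(\tfrac{1-x}2,\tfrac12\bigr)=\Xi(x).$$

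*Comparing the regions.* Put $\tau=r+y$ and recall that $x\le m<1$.

- On $\mathcal T_0\setminus\mathcal T$ we have $\tau\le x$ and $y>m_1$, so $r<x-m_1$.
- On $\mathcal T\setminus\mathcal T_0$ we have $\tau>x$ and $y\le m_1$, so $r>x-m_1$.

In terms of $(r,\tau)$, the integrand is
$$r\kappa=\frac{4r^2}{(1-\tau)(1-\tau+2r)}.$$
It increases in each of $r>0$ and $\tau<1$. Hence it is larger at every point of $\mathcal T\setminus\mathcal T_0$ than at any point of $\mathcal T_0\setminus\mathcal T$. These two sets have equal $\nu$-measure, so $\Delta\ge\Xi(x)$. ∎

### C.4 Lower bound

**Proof of Theorem 4(a).** Take the search of Lemma 2. Let $x_1,\dots,x_g\in[0,1)$ be the gains of its new cuts, padded with zeros. Since $H_{\rm start}\le\log3$, equation (1) gives $\mathbb E\sum_ix_i\ge\ell$. In particular, $g>\ell$.

With $\eta=\frac1{2n}$, the initial potential is $\phi(\eta)+A(\eta,\bar\eta)\le2\log(2n)$. Lemmas 5 and 6 yield
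$$0\le\mathbb E\Psi_{\rm end}\le2\log(2n)+Dv-4I-\mathbb E\sum_{i=1}^g\Xi(x_i).$$
Now $I\ge\ell\log2$, and Jensen's inequality gives $\mathbb E\sum_i\Xi(x_i)\ge g\,\Xi(\ell/g)$. This proves (2).

If $\delta\to0$ and $g=O(n)$, then $\ell=(1-o(1))n$. The remaining claims follow because $\Lambda$ is continuous and decreasing, and diverges at $1$. ∎

### C.5 Upper bounds

**Proof of Theorem 4(b).** Fix $x\in(0,1)$ and let $\beta$ be small. Constants in $O(\beta)$ and $O(\beta^3)$ depend only on $x$, locally uniformly. Define the *size* of an inner cell as
$$\mu=\frac{m}{1-|\sigma|}\ \ge m.$$
For $\sigma\le0$ this is $(b-a)/(a+b)$, which is invariant under scaling.

*The search.* Start with cuts at $\frac12(1-x)^i$ and their reflections about $\frac12$, for $i=0,1,\dots$, until both outer cells have mass at most $1/T$. This takes $O(\log T)$ cuts, and every inner cell has size $x/(2-x)<x$. Then repeat the following $T$ times.

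1. Query a cut whose quantile is nearest $\frac12$.
2. Halve every inner cell whose size is at least $x$.

*Its cuts.* Suppose all sizes are below $x$ before a query. A cell left of the queried cut has $\sigma\le0$, and its quantiles are multiplied by $S=1+O(\beta)$. If its offset stays nonpositive, its size does not change. Otherwise its new offset is $O(\beta)$ and its new mass is at most $x+O(\beta)$. Cells on the right behave symmetrically.

Every halved cell therefore has offset $O(\beta)$ and mass $x+O(\beta)$. Its halves have size $x/(2-x)+O(\beta)<x$, so all sizes are again below $x$. The mass bound also shows that each step adds $O_x(1)$ cuts. Each new cut has gain $x+O(\beta)$. By the smoothness of $B$ and the equality case of Lemma 6, it lowers $\Psi$ by $\Xi(x)+O(\beta)$.

*Its queries.* Before a query of cut $j$ we have $\Psi=\Psi_j$. Afterwards, only cells whose offset has crossed zero contribute to the sums in (5). By (4), such a cell of mass $m$ contributes $O(m\beta^3)$. The masses sum to at most one. By (7), the query changes $\Psi$ by $D-4J(F_j)+O(\beta^3)$ in expectation.

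*Its final potential.* Evaluate $\Psi$ at a cut nearest the median. By (3) and the size bound, the $A$-terms sum to $O_x(1)$. If $F_1\le\frac12\le F_k$, that cut is within $x/2$ of the median in quantile, so its $\phi$-term is $O_x(1)$.

The masses of the outer cells are martingales, so the opposite event has probability at most $4/T$. On that event the $\phi$-term is at most $\lambda T$. Indeed, the log-odds of an outer cell start negative and change by at most $\lambda$ per query. Thus $\mathbb E\Psi_{\rm end}=O_x(1)$.

*Accounting.* Let $K$ be the expected number of new cuts. Throughout the run $H=O(\log T)$, so (1) gives
$$K\le(1/x+O(\beta))I_T+O(\log T).$$
Sum the changes of $\Psi$, and use $\Psi_{\rm start}\ge0$ and $D\ge2\beta^2$:
$$\begin{aligned}(1-O(\beta))DT&\le4I_T\log2+(\Xi(x)+O(\beta))K+O(1)\\&\le\bigl(\Lambda(1/x)+O(\beta)\bigr)I_T+O(\log T).\end{aligned}\tag{9}$$
In particular $I_T$ grows linearly in $T$, so the initial cuts are negligible. Lemma 3 shows that
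$$\Bigl(\frac1x+O(\beta),\ \frac{\Lambda(1/x)+O(\beta)}D\Bigr)$$
is achievable. Choose $1/x=\gamma-c_\gamma\beta$ with $c_\gamma$ large enough. Together with (a), this proves (b). ∎

**Proof of Theorem 4(c).** Fix an integer $s\ge1$ and put $\varepsilon_s=(1+e^{s\lambda})^{-1}$. Cut at the median and query that cut until one answer leads by $s$. Repeat at the new median, and stop after $T$ queries in total.

Each test starts at quantile $\frac12$ and stays in $[\varepsilon_s,\bar\varepsilon_s]$. All but the last end at an endpoint of this interval. If $K$ is the expected number of tests, (6) gives
$$DT=K\psi(\varepsilon_s)+O_{s,p}(1),\qquad I=K(\log2-h(\varepsilon_s))+O(1).$$
By Lemma 3,
$$D\,v_p^*(\gamma_s)\le\gamma_s\psi(\varepsilon_s),\qquad\text{where }\gamma_s=\frac{\log2}{\log2-h(\varepsilon_s)}.\tag{10}$$
As $s\to\infty$ we have $\gamma_s\downarrow1$, and both $\psi(\varepsilon_s)$ and $\Lambda(\gamma_s)$ are $(1+o(1))s\lambda$. For $\gamma_{s+1}\le\gamma\le\gamma_s$, monotonicity gives
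$$Dv_p^*(\gamma)\le(1+o(1))(s+1)\lambda\le(1+o(1))\Lambda(\gamma).$$
Part (a) supplies the reverse inequality. ∎

## Appendix D. Proofs for the Shannon limit

**Proof of Theorem 8(a).** Lemma 2 and $I\le Cv$ give $v_p^*(\gamma)\ge(\log2)/C$.

*Sufficiency.* Query the median $T$ times, adding a cut only when none is there. The answers are independent fair coins, and $I=CT$. For the cut queried at any given time, the later values of $2F-1$ have the law of $(z_i)$. Counting each cut at its last use, the expected number of cuts is
$$\sum_{t=1}^T\mathbb P(z_1,\dots,z_{T-t}\ne0)=(1-\rho(p)+o(1))T.$$
Now apply Lemma 3.

*Necessity.* Suppose $v_p^*(\gamma)=(\log2)/C$. Lemma 2 and a diagonal choice give a sequence of searches with at most $g+2$ cuts and
$$v\to\infty,\qquad I=(C-o(1))v,\qquad \limsup g/v\le\gamma C/\log2.$$
We may assume that they make exactly $v$ queries, by padding with queries of an initial cut.

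Fix $M\ge1$. Choose $\theta\in(0,\frac12)$ smaller than every nonzero value that $|z_1|,\dots,|z_M|$ can take. Call a query *central* if its quantile satisfies $|2F-1|\le\theta$.

Pick $t$ uniformly from $\{1,\dots,v-M\}$, independently of the run. Let $y_i$ be the value of $2F-1$, just before query $t+i$, for the cut queried at time $t$.

The function $J$ is continuous, with its unique maximum $C$ at $\frac12$. Since $I=(C-o(1))v$, the quantiles queried at times $t,\dots,t+M-1$ tend to $\frac12$ in probability. Their answers therefore converge in law to independent fair coins. An answer "left" at quantile $F^*$ updates any quantile $F$ to
$$\frac{q\min(F,F^*)+p(F-F^*)_+}{qF^*+p(1-F^*)},$$
and the other answer exchanges $p$ and $q$. These maps are jointly continuous. Hence $(y_0,\dots,y_M)$ converges in law to $(z_0,\dots,z_M)$.

From index $M$ on, $1-\operatorname{sgn}(y_M)y_i$ is a nonnegative martingale. By the maximal inequality, the conditional probability that $|y_i|\le\theta$ for some $i>M$ is at most $(1-|y_M|)/(1-\theta)\le2(1-|y_M|)$.

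If $|y_0|\le\theta$ and $|y_i|>\theta$ for all $i\ge1$, then query $t$ is the last central query of its cut. There are at most $g+2$ such queries. Consequently
$$\liminf\frac{g+2}{v-M}\ \ge\ \mathbb P(z_1,\dots,z_M\ne0)-2\,\mathbb E(1-|z_M|).$$
The bounded martingale $(z_i)$ converges. Its increments have size $\beta(1-|z_i|)$, so $|z_i|\to1$ almost surely. Letting $M\to\infty$ gives $\liminf g/v\ge1-\rho(p)$, as required. ∎

**Proof of Theorem 8(b).** Fix a path and choose $s_t\in\{\pm1\}$ with $|z_t|=s_tz_t$. Then $z_t=P_t(\beta)$, where
$$P_1(X)=\xi_1X,\qquad P_{t+1}(X)=P_t(X)+\xi_{t+1}X(1-s_tP_t(X)).$$
By induction, $P_t$ has integer coefficients, degree $t$ and leading coefficient $\pm1$. A return to zero therefore makes $\beta$ an algebraic integer. No rational number in $(0,1)$ is an algebraic integer. ∎

**Proof of Theorem 8(c).** For $t\ge1$, the process $Q_t=1-\xi_1z_t$ is a nonnegative martingale with $Q_1=2p$. A return means $Q_t=1$, so $\rho(p)\le2p$.

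While $Q_t<1$, each step multiplies it by $2p$ or $2q$, with equal probabilities. If $\log(2p)/\log(2q)$ is rational, then $(2p)^i(2q)^j=1$ for some positive integers $i,j$. Taking $i$ factors $2p$, including the initial one, and then $j$ factors $2q$ produces a return. Such $p$ are dense, because the ratio is a nonconstant analytic function of $p$.

Finally, suppose $2p(2q)^j=1$. Below $1$, the process moves on integer powers of $2q$ and rises by at most one power per step, so it cannot jump over $1$. Stopped on reaching $1$, it is a bounded martingale. Its limit is $0$ or $1$, since $|z_t|\to1$. The mean of the limit is $2p$, so $\rho(p)=2p$. ∎
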